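# Sparse Inverse Covariance Matrix Estimation in Polylogarithmically Many Coordinate Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computing the $\ell_1$-regularized Gaussian maximum likelihood estimator on $p$ variables is often said to cost $O(p^3)$ operations. For the standard solvers this is the cost of a single iteration. Their known iteration bounds grow polynomially with the dimension, the inverse accuracy, or the condition number of the solution. We show that $\widetilde O(\rho^2\log(1/\epsilon))$ sweeps of coordinate descent reach accuracy $\epsilon$ on every instance, where $\rho$ is the average absolute row sum of the solution for standardized variables. A penalty $\lambda\le1$ guarantees $\rho\le 2/\lambda$. At fixed regularization the whole problem is therefore solved for the price of polylogarithmically many Cholesky factorizations, with no assumption on conditioning, sparsity or the data, and without fast matrix multiplication. The method keeps the $O(p)$ coordinate update of QUIC, but visits each row in proportion to how far it has already moved. The bound in terms of $\rho$ also covers unpenalized covariance selection on an arbitrary graph and estimation under total positivity.

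## 1 Introduction

The graph of a Gaussian Markov random field is the nonzero pattern of its inverse covariance matrix. When variables are many and samples are few, this matrix is usually estimated by minimizing the negative log-likelihood plus an entrywise $\ell_1$ penalty (Yuan and Lin, 2007; Banerjee et al., 2008; Friedman et al., 2008). The result is a convex log-determinant program in about $p^2/2$ unknowns.

The QUIC algorithm of Hsieh, Sustik, Dhillon and Ravikumar (2013) solves it by running coordinate descent on successive quadratic models. Its central observation is that the Kronecker form of the Hessian allows one coordinate to be updated in $O(p)$ operations. A *sweep*, meaning $p^2$ such updates, thus costs about as much as a matrix inversion.

Their convergence theorem is asymptotic and assumes that each model is minimized exactly, so it does not bound the number of sweeps. Standard bounds on that number involve the condition number of the solution. This can be of order $p^2$ even when the penalty is fixed and the estimated graph is a tree. The question left open is: *can the estimator always be computed to high accuracy in a number of sweeps that is essentially independent of dimension and conditioning?*

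In this paper we show that it can. Let $X^*$ be the solution for standardized variables and put $\rho=p^{-1}\sum_{i,j}|X^*_{ij}|$. Our randomized algorithm reaches objective error $\epsilon$ using

$$\widetilde O\big(\rho^2\log(1/\epsilon)\big)\ \text{sweeps}\qquad\text{and}\qquad \widetilde O\big(\rho^2p^3\log(1/\epsilon)\big)\ \text{arithmetic operations in total.}$$

It starts at the identity and uses $O(p^2)$ memory. If all off-diagonal penalties are at least $\lambda\in(0,1]$, then $\rho\le2/\lambda$ for every input. If $X^*$ has bounded degree and bounded average diagonal, then $\rho=O(1)$ however small the penalty is. Theorem 1 gives the precise statement. We also show that any algorithm with a smaller exponent of $p$ would be a subcubic algorithm for multiplying $0/1$ matrices.

The idea is as follows. A symmetric matrix is dominated by the diagonal matrix of its absolute row sums. The flat directions of the objective therefore involve heavy rows of $X^*$, and there are few of these. Coordinate descent can afford to visit them very often, but it does not know which rows they are. We let it find them by giving each row a weight that grows with the total distance its entries have travelled. A small charge on movement keeps the sum of the weights bounded. A spectral potential then shows that, on average, each update either lowers the objective or improves the weights.

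Section 2 sets up the problem and reviews earlier work. Section 3 presents the algorithm, and Section 4 proves the convergence bound. Section 5 gives a comparison on an example, the lower bound, and two further applications.

**Notation.** We write $\|X\|_1=\sum_{i,j}|X_{ij}|$, and $\|X\|_2$ and $\|X\|_F$ for the spectral and Frobenius norms. Sums over $i,j$ run over ordered pairs. For symmetric matrices, $\langle X,Y\rangle=\operatorname{tr}(XY)$. For $W,N\succ0$ we put

$$\|H\|_W^2=\operatorname{tr}(WHWH),\qquad \ell(N)=\operatorname{tr}N-p-\log\det N\ \ge 0 .$$

Scalar functions act on symmetric matrices through their eigenvalues. We count exact real arithmetic operations, comparisons, and draws of uniform or Gaussian numbers. The notation $\widetilde O$ hides powers of $\log(p\rho)$ and $\log\log(1/\epsilon)$.

## 2 Background and Related Work

Let $S\succeq0$ be a sample covariance matrix with positive diagonal, and let $\Lambda=[\lambda_{ij}]$ be a symmetric matrix of nonnegative weights. Off-diagonal weights may be $0$ or $+\infty$, with $0\cdot\infty=0$. We consider

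$$\min_{X\succ0}\ f(X)=-\log\det X+\operatorname{tr}(SX)+h(X),\qquad h(X)=\sum_{i,j}\lambda_{ij}|X_{ij}|. \tag{1}$$

Since $X_{ii}>0$, the diagonal weights can be absorbed into $S$. Rescaling the variables changes $f$ only by a constant. **We therefore assume that $S_{ii}=1$ and $\lambda_{ii}=0$**, so that $|S_{ij}|\le1$.

We assume that (1) has a minimizer $X^*$, write $f^*=f(X^*)$, and let $R\ge\|X^*\|_1$ be a given bound. The following facts are standard.

**Lemma 1.**

(a) $R\ge p$ and $f(I)-f^*\le R/2$.

(b) $f(X)-f^*\ge\ell\big(X^{*-1/2}XX^{*-1/2}\big)$. If $f(X)-f^*\le\epsilon\le1/6$, then $X^*\preceq2X$ and $\|X^{*-1/2}XX^{*-1/2}-I\|_F\le2\sqrt\epsilon$.

(c) If $\lambda_{ij}\ge\lambda\in(0,1]$ for all $i\ne j$, then $X^*$ exists and $\|X^*\|_1\le2p/\lambda$.

*Proof.* Differentiating $t\mapsto f(tX^*)$ at $t=1$ gives

$$\operatorname{tr}(SX^*)+h(X^*)=p. \tag{2}$$

(a) Optimality in the diagonal entries gives $(X^{*-1})_{ii}=1$. Hence $X^*_{ii}\ge1$ and $R\ge p$. By (2), $f(I)-f^*=\log\det X^*\le p\log(R/p)\le R/2$.

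(b) Optimality gives $h(X)\ge h(X^*)-\langle S-X^{*-1},X-X^*\rangle$, which rearranges to the first claim. If $x-1-\log x\le1/6$, then $1/2<x<2$. On this interval $x-1-\log x\ge(x-1)^2/4$. The other two claims follow.

(c) For $X\succ0$ we have $\operatorname{tr}(SX)\ge\frac\lambda2\operatorname{tr}(SX)\ge\frac\lambda2\big(\operatorname{tr}X-\sum_{i\ne j}|X_{ij}|\big)$. Thus $\operatorname{tr}(SX)+h(X)\ge\frac\lambda2\|X\|_1$. This makes the level sets of $f$ compact, and (2) gives the bound. ∎

Global complexity bounds for (1) are of three kinds.

- *Sublinear rates.* Smoothing and accelerated dual methods take $O(p^{4.5}/\epsilon)$ or $O(p^4/\sqrt\epsilon)$ operations, with data-dependent constants (Banerjee et al., 2008; Lu, 2009). Mazumder and Hastie (2012) survey these bounds.
- *Linear rates that depend on conditioning.* The bound for proximal gradient descent (Rolfe et al., 2012) is $O(\kappa^2\log(1/\epsilon))$ iterations of cost $O(p^3)$, where $\kappa$ is at least the condition number of $X^*$. Acceleration replaces $\kappa^2$ by $\kappa$.
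- *Condition-free counts of expensive iterations.* Interior point methods (Vandenberghe et al., 1998) solve linear systems in $\Theta(p^2)$ unknowns. The proximal Newton method needs $O(f(X_0)-f^*+\log\log(1/\epsilon))$ iterations (Tran-Dinh et al., 2015). Each is a Lasso problem in $\Theta(p^2)$ variables, and the initial error is typically of order $p$.

Scheinberg and Tang (2016) account for the cost of randomized coordinate descent inside a proximal Newton-type method, with bounds that depend on the extreme eigenvalues of the model Hessians. Zhang et al. (2018) obtain much faster algorithms when thresholding reveals the graph, that graph has a sparse chordal extension, and the problem is well conditioned. We know of no published bound of the form $p^3\operatorname{polylog}(p/\epsilon)$ that holds for all inputs at a fixed penalty.

Several of our ingredients have precedents. The $O(p)$ update is that of QUIC. Nonuniform coordinate sampling was analyzed by Nesterov (2012), and sampling that adapts to observed progress was studied by Glasmachers and Dogan (2013) and Csiba et al. (2015). Raising weights until they cover an unknown solution is reminiscent of Clarkson (1995). Maintaining a spectral approximation by low-rank corrections is a device from interior point methods (Jiang et al., 2020). The effect of the BFGS formula on eigenvalues goes back to Fletcher (1970), and Gower and Richtárik (2017) use that formula for matrix inversion. Continuation in the penalty is standard (Xiao and Zhang, 2013). The new elements are the sampling rule based on movement, the charge that limits movement, and the analysis in Section 4.

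## 3 Weighted Quadratic Approximation Method

The algorithm runs in *stages*, indexed by a bound $G\le R$ on the current error. Each stage halves that bound. In the stage with parameter $G$ we set

$$\tau=\frac{G}{16R},\qquad \eta=\frac{G}{512R},\qquad h_\tau(X)=h(X)+\tau\|X\|_1,\qquad f_\tau(X)=f(X)+\tau\|X\|_1 .$$

The extra penalty $\tau$ keeps $\|X\|_1$ of order $R$. The number $\eta$ is the charge per unit of movement.

Besides $X$, we maintain an approximate inverse $W\succ0$. Define the residual and the model by

$$E=W^{1/2}XW^{1/2}-I,\qquad q(X,W)=\log\det W-\operatorname{tr}E+\|E\|_F^2+\operatorname{tr}(SX)+h_\tau(X).$$

For fixed $W$, this is the QUIC model of $f_\tau$ around $W^{-1}$ with its curvature doubled. Doubling makes the model an upper bound, so a single quantity measures progress in both $X$ and $W$.

**Lemma 2.** Let $\psi(e)=e^2-e+\log(1+e)$. On $[-1/8,1/8]$ this function is convex and $\psi(e)\ge e^2/3$. If $\|E\|_2\le1/8$, then $X\succ0$ and

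$$q(X,W)=f_\tau(X)+\operatorname{tr}\psi(E)\ \ge\ f_\tau(X)+\tfrac13\|E\|_F^2 .$$

*Proof.* We have $\psi(0)=\psi'(0)=0$, and $\psi''(e)=2-(1+e)^{-2}\ge2/3$ on the interval. The identity follows from $\log\det W+\log\det X=\log\det(I+E)$. ∎

### 3.1 Computing a Coordinate Update

For symmetric $H$,

$$q(X+H,W)-q(X,W)=\langle b,H\rangle+\|H\|_W^2+h_\tau(X+H)-h_\tau(X), \tag{3}$$

where

$$b=S-3W+2WXW=S-W^{1/2}(I-2E)W^{1/2}.$$

Fix the constant $A=1024$. For each pair $(i,j)$ define

$$\phi_{ij}(t)=b_{ij}t+(\lambda_{ij}+\tau)\big(|X_{ij}+t|-|X_{ij}|\big),$$

$$\mu_{ij}=\arg\min_t\Big\{\phi_{ij}(t)+\eta|t|+\tfrac A2t^2\Big\},\qquad \gamma_{ij}=-\phi_{ij}(\mu_{ij})-\tfrac A2\mu_{ij}^2 . \tag{4}$$

The *update* at $(i,j)$ adds $\mu_{ij}$ to $X_{ij}$, and also to $X_{ji}$ if $i\neq j$. We call $\gamma_{ij}$ its *gain*. Because of the term $\eta|t|$, an entry moves only when its minimum-norm subgradient exceeds $\eta$ in absolute value. This is a thresholded version of the free set of QUIC.

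**Lemma 3.** Suppose that $\|E\|_2\le1/8$, that $W_{kk}\le2$ for all $k$, and that $X_{ij}=0$ whenever $\lambda_{ij}\ge4$. Then for every pair $(i,j)$:

(a) $\gamma_{ij}\ge\eta|\mu_{ij}|+\frac A2\mu_{ij}^2$.

(b) $-\phi_{ij}(t)\le\gamma_{ij}+A|\mu_{ij}||t|+\eta|t|$ for all $t$.

(c) $|\mu_{ij}|\le1/128$, and $\mu_{ij}=0$ if $\lambda_{ij}\ge4$.

(d) The update changes $X$ by at most $1/32$ in the norm $\|\cdot\|_W$, and lowers $q$ by at least $\gamma_{ij}$.

*Proof.* We drop the subscripts. The optimality condition in (4) says that, for all $t$,

$$\phi(t)+\eta|t|\ \ge\ \phi(\mu)+\eta|\mu|-A\mu(t-\mu).$$

This implies (b). At $t=0$ it gives $-\phi(\mu)\ge\eta|\mu|+A\mu^2$, which is (a).

Since $0\preceq W^{1/2}(I-2E)W^{1/2}\preceq\frac54W$, we have $|b_{ij}|\le1+\frac52$. If $\lambda_{ij}\ge4$, then $\phi\ge0$ and so $\mu=0$. Otherwise $\phi$ is $8$-Lipschitz, because $\tau\le1/16$. Then $A\mu^2\le8|\mu|$, which proves (c).

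For $i\ne j$, the change $H$ satisfies $\|H\|_W^2=2\mu^2(W_{ii}W_{jj}+W_{ij}^2)\le16\mu^2$. By (3), $q$ changes by at most $2\phi(\mu)+16\mu^2\le-2\gamma$. For $i=j$ we have $\|H\|_W^2\le4\mu^2$, and $q$ changes by at most $\phi(\mu)+4\mu^2\le-\gamma$. ∎

As in QUIC, we store the product $V=XW$. The entry $(WXW)_{ij}$ is the inner product of column $i$ of $W$ with column $j$ of $V$, and an update changes at most two rows of $V$. Problem (4) is a scalar piecewise quadratic with at most two kinks. An update therefore costs $O(p)$ operations.

### 3.2 Keeping the Model Accurate

The model remains usable as long as $E$ is small in the *spectral* norm. When one direction becomes inaccurate, we correct that direction alone. For a vector $y$ with $y^TXy=1$, define

$$\theta(y)=y^TXWXy-1,\qquad W^+=(I-yy^TX)\,W\,(I-Xyy^T)+yy^T. \tag{5}$$

This is the BFGS correction. It has rank at most two, so $W$ and $V$ can be updated in $O(p^2)$ operations.

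**Lemma 4.** If $\|E\|_2\le1/8$, then $W^+\succ0$. Replacing $W$ by $W^+$ does not increase $\|E\|_2$, and lowers $q$ by at least $\theta(y)^2/3$.

*Proof.* The matrix $\bar E=X^{1/2}WX^{1/2}-I$ has the same eigenvalues as $E$. Put $z=X^{1/2}y$ and $\Pi=I-zz^T$. Then $\theta(y)=z^T\bar Ez$, and

$$X^{1/2}W^+X^{1/2}-I=\Pi\bar E\Pi .$$

This proves the first two claims. Extend $z$ to an orthonormal basis by eigenvectors of $\Pi\bar E\Pi$ lying in $z^\perp$. Applying Jensen's inequality to each diagonal entry of $\bar E$ in this basis gives $\operatorname{tr}\psi(\bar E)\ge\operatorname{tr}\psi(\Pi\bar E\Pi)+\psi(\theta(y))$. Now use Lemma 2. ∎

We find inaccurate directions by the power method. The procedure Test draws a standard Gaussian vector $y_0$ and forms the two vectors

$$y_\pm=\big(\tfrac18I\pm(WX-I)\big)^m y_0 .$$

It normalizes each nonzero one so that $y^TXy=1$. It returns one with $|\theta(y)|\ge1/32$ if there is one, and otherwise returns nothing. We say that Test *errs* if it returns nothing although $\|E\|_2>1/16$.

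**Lemma 5.** Suppose that $\|E\|_2\le1/8$, $X\succeq I/(3p)$ and $\operatorname{tr}X\le16R$. For $\delta'\in(0,1/2)$, some $m=O(\log(R/\delta'))$ makes Test err with probability at most $\delta'$. Its cost is $O(mp^2)$.

*Proof.* Suppose $\|E\|_2>1/16$. For one choice of sign, the positive semidefinite matrix $M=\frac18I\pm\bar E$ has an eigenvalue above $3/16$. For that sign, $X^{1/2}y_\pm=M^mz_0$, where $z_0=X^{1/2}y_0$. Let $c$ be the component of $z_0$ along a top unit eigenvector of $M$. Then

$$z_0^TM^m\big(M-\tfrac5{32}I\big)M^mz_0\ \ge\ \tfrac{c^2}{32}\big(\tfrac3{16}\big)^{2m}-\|z_0\|^2\big(\tfrac5{32}\big)^{2m+1}.$$

If $(6/5)^{2m}\ge5\|z_0\|^2/c^2$, the right side is nonnegative, and so $|\theta|\ge\frac5{32}-\frac18=\frac1{32}$.

The variable $c$ is Gaussian with variance at least $1/(3p)$, and $\mathbb E\|z_0\|^2\le16R$. Hence $\|z_0\|^2/c^2=O(pR/\delta'^3)$ with probability at least $1-\delta'$. Since $p\le R$, the stated $m$ suffices. ∎

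### 3.3 Choosing Which Variables to Update

Each row has a weight $d_i\ge1$. We write $D=\operatorname{diag}(d)$ and $Z=\sum_id_i$. The pair $(i,j)$ is drawn with probability $d_id_j/Z^2$. Whenever an update moves an entry of row $i$ by $\mu$, the weight $d_i$ grows by $2|\mu|$. The weights are reset only at the start of a *phase*, and each stage consists of 96 phases.

The model is inspected whenever $X$ has moved a constant distance from the last checkpoint $X_c$.

---

**Algorithm 1: Repair**

Repeat:

1. Run Test. If it returns a vector $y$, replace $W$ by $W^+$ from (5).
2. Otherwise, if $W_{ii}>2$ for some $i$, put $\mu=1/(16W_{ii})$. Add $\mu$ to $X_{ii}$ and $2\mu$ to $d_i$.
3. Otherwise set $X_c=X$ and return.

---

**Algorithm 2: Weighted quadratic approximation**

*Input:* $S$, $\Lambda$, $R$, and integers $K,T,m$. Start from $X=I$.

For $G=R,\ R/2,\ \dots,\ R/2^{K-1}$, run the following phase 96 times:

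1. Set $W=X^{-1}$ and $d_i=1+2\sum_j|X_{ij}|$. Call Repair.
2. Repeat $T$ times:
   - (a) If $\|E\|_F^2\ge G/64$, end the phase.
   - (b) Draw $i$ and $j$ independently, with probabilities proportional to $d$.
   - (c) Perform the update at $(i,j)$. Add $2|\mu_{ij}|$ to $d_i$, and also to $d_j$ if $j\ne i$.
   - (d) If $\|X-X_c\|_W\ge1/32$, replace $X$ by $(X+X_c)/2$ and call Repair.

*Output:* $X$.

---

One pass through (a)–(d), which we call a *step*, costs $O(p)$ operations unless (d) is triggered. To see this, store $V_c=X_cW$ as well as $V$. The changes in $\|X-X_c\|_W^2$ and $\|E\|_F^2$ are then determined by $(W(V-V_c))_{ij}$, $(WV)_{ij}$ and three entries of $W$. Taking the midpoint costs $O(p^2)$, as does recomputing $\|E\|_F^2=\operatorname{tr}((V-I)^2)$ after Repair.

Call a phase *valid* if it starts with $f_\tau(X)\le f^*+G$, no Test in it errs, and all earlier phases are valid. Let $q_0$ be the initial value of $q$ in the phase, which equals the initial value of $f_\tau(X)$. Let $\Gamma$ be the sum of the gains of the updates performed so far in the phase.

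**Proposition 1.** The following properties hold throughout a valid phase.

**P1 (accuracy).** We have $\|E\|_2\le1/8$, $\ I/(3p)\preceq X\preceq D/2$ and $W\succeq D^{-1}$. The hypotheses of Lemma 3 hold at the start of every step.

**P2 (descent).** We have $q\le q_0-\Gamma/2$. If $q\le q_0-u$ at some moment, with $u\ge0$, then $q\le q_0-u/2$ at all later moments.

**P3 (budget).** We have $\Gamma\le2G$, $\|X\|_1\le16R$ and $Z\le5000R$. The phase runs Test $O(1+G)$ times.

*Proof.* **P1.** Initially $E=0$. Line 1 of Repair does not increase $\|E\|_2$. Line 2 is reached only when $\|E\|_2\le1/16$, and it changes $E$ by a matrix of norm $1/16$. When Repair returns, $\|E\|_2\le1/16$ and all $W_{ii}\le2$.

Until the next call, $W$ is fixed, and $\|X-X_c\|_W\le1/16$ by Lemma 3(d). Thus $\|E\|_2\le1/8$ always. Entries with $\lambda_{ij}\ge4$ are zero initially and stay zero by Lemma 3(c).

During the steps, $X\succeq\frac78W^{-1}\succeq\frac7{16p}I$, because $\operatorname{tr}W\le2p$. Inside Repair, $X$ only increases. A phase starts from $I$ or from the last iterate of the previous phase. Hence $X\succeq I/(3p)$ always.

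The inequality $d_i\ge1+2\sum_j|X_{ij}|$ is preserved by updates and by Repair. It is preserved by taking midpoints because the weights never decrease. By diagonal dominance, $X\preceq D/2$. Finally, $W\succeq\frac78X^{-1}\succeq D^{-1}$.

**P2.** Line 1 of Repair lowers $q$ by at least $1/3072$, by Lemma 4. By (3), line 2 changes $q$ by at most

$$\mu\big(1+\tau-\tfrac78W_{ii}\big)+\mu^2W_{ii}^2\le\tfrac1{16}\big(\tfrac{17}{32}-\tfrac78\big)+\tfrac1{256}\le-\tfrac1{64}.$$

Each update lowers $q$ by at least its gain. When a midpoint is taken, (3) and the convexity of $h_\tau$ give

$$q\big(\tfrac{X+X_c}2,W\big)\le\tfrac12q(X,W)+\tfrac12q(X_c,W)-\tfrac14\|X-X_c\|_W^2 .$$

So the midpoint retains at least half of the decrease made since the checkpoint, plus a further $2^{-12}$. In particular, after a midpoint or a checkpoint, $q$ never rises above its value there. Both claims follow.

**P3.** By Lemma 2 and P2,

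$$f^*+\tau\|X\|_1\le q\le q_0-\Gamma/2\le f^*+G-\Gamma/2 .$$

This gives $\Gamma\le2G$ and $\|X\|_1\le16R$. The decreases found above show that midpoints and lines 1 and 2 of Repair occur $O(G)$ times, and line 2 at most $64G$ times.

Initially $Z\le p+32R\le33R$. By Lemma 3(a), the updates add at most $4\Gamma/\eta\le4096R$. Line 2 adds at most $1/16$ each time, hence at most $4G\le4R$ in total. ∎

## 4 Convergence Analysis

We first show that a step makes progress in expectation whenever the error is large. We then convert this into a rate.

### 4.1 Progress Guarantee

We measure how far the weights are from dominating the unknown solution. Let $\chi(x)=x-1-\log x$ for $x\ge1$, and $\chi(x)=0$ for $0<x\le1$. Define

$$Y=D^{-1/2}X^*D^{-1/2},\qquad \Psi=\operatorname{tr}\chi(Y),\qquad P=\max(Y-I,0).$$

Thus $P\succeq0$ is the part of $Y$ above the identity, and $\Psi=0$ exactly when $X^*\preceq D$. We also define

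$$F=W^{1/2}X^*W^{1/2}-I,\qquad B=\ell(I+F)=\operatorname{tr}F-\log\det(I+F).$$

None of these quantities is computed by the algorithm.

**Lemma 6.**

(a) $\Psi$ is nonincreasing in each $d_i$.

(b) If $W\succeq D^{-1}$, then $\Psi\le B$.

(c) If $d_i$ is replaced by $(1+2s)d_i$ with $0\le s\le1/2$, then $\Psi$ decreases by at least $sP_{ii}-s^2$.

*Proof.* Put $C=D^{-1/2}X^{*1/2}$ and $M=C^TC=X^{*1/2}D^{-1}X^{*1/2}$. Since $Y=CC^T$, we have $\Psi=\operatorname{tr}\chi(M)$. The function $\chi$ is nondecreasing and $\chi(x)\le x-1-\log x$. Monotonicity of eigenvalues therefore gives (a), and also

$$\operatorname{tr}\chi(M)\le\ell(N)\quad\text{whenever }N\succeq M\succ0, \tag{6}$$

with equality for $N=\max(M,1)$. Taking $N=X^{*1/2}WX^{*1/2}$ proves (b).

For (c), let $N=\max(M,1)$ and $v=C^Te_i$. Since $1/(1+2s)\le1-s$, the new matrix $M'$ satisfies $M'\preceq M-svv^T\preceq N-svv^T$. Put $a=v^TN^{-1}v$, so that $a\le v^TM^{-1}v=1$. By (6),

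$$\Psi'-\Psi\le\ell(N-svv^T)-\ell(N)=-s\,v^Tv-\log(1-sa)\le-s\,(v^Tv-a)+s^2 .$$

Finally, the singular value decomposition of $C$ shows that $C(I-N^{-1})C^T=P$. Hence $v^Tv-a=P_{ii}$. ∎

The scaled error $D^{-1/2}(X^*-X)D^{-1/2}$ may be very large in the Frobenius norm. The next lemma shows that its large part is $P$.

**Lemma 7.**

(a) $\langle H,F\rangle\le B+\|H\|_F^2$ for every symmetric $H$ with $\|H\|_2\le1/2$.

(b) Suppose $0\prec X\preceq D$ and $W\succeq D^{-1}$. Define $Q$ by $D^{-1/2}(X^*-X)D^{-1/2}=P+Q$. Then

$$\|Q\|_F^2\le8B+4\|E\|_F^2 .$$

*Proof.* (a) Expanding $\ell\big((I-H)^{1/2}(I+F)(I-H)^{1/2}\big)\ge0$ gives

$$\langle H,F\rangle\le B-\operatorname{tr}H-\log\det(I-H).$$

Now use $-t-\log(1-t)\le t^2$ for $|t|\le1/2$.

(b) Let $\hat X=D^{-1/2}XD^{-1/2}$. Then $Q=\min(Y,1)-\hat X$. Both terms lie between $0$ and $I$, so $\|Q\|_2\le1$. Moreover, $\langle Q,P\rangle=\operatorname{tr}P-\langle\hat X,P\rangle\ge0$.

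The matrix $J=D^{-1/2}W^{-1/2}$ has $\|J\|_2\le1$, and $P+Q=J(F-E)J^T$. Put $\tilde Q=J^TQJ$, so that $\|\tilde Q\|_2\le1$ and $\|\tilde Q\|_F\le\|Q\|_F$. Applying (a) with $H=\tilde Q/2$, we obtain

$$\|Q\|_F^2\le\langle Q,P+Q\rangle=\langle\tilde Q,F\rangle-\langle\tilde Q,E\rangle\le\Big(2B+\tfrac12\|Q\|_F^2\Big)+\Big(\tfrac14\|Q\|_F^2+\|E\|_F^2\Big).$$

Rearranging proves the claim. ∎

Call the state at the start of a step *active* if

$$q-f^*>3G/8\qquad\text{and}\qquad\|E\|_F^2<G/64 .$$

At such a state define

$$\mathcal G=\sum_{i,j}d_id_j\gamma_{ij},\qquad \mathcal M=\sum_{i,j}d_j|\mu_{ij}|P_{ii}.$$

The expected gain of the next update is $\mathcal G/Z^2$. By Lemma 6(c), $\mathcal M/Z^2$ controls the expected decrease of $\Psi$. The following proposition, which is the core of the proof, says that the two cannot both be small.

**Proposition 2.** At an active state of a valid phase,

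$$A\,(17\,\mathcal G+\mathcal M)\ \ge\ \frac G8+\frac\Psi4 .$$

*Proof.* Let $\Delta=X^*-X$. We bound the quantity

$$\Sigma=-\sum_{i,j}\phi_{ij}(\Delta_{ij})=-\langle b,\Delta\rangle+h_\tau(X)-h_\tau(X^*)$$

from both sides.

*Lower bound.* We have

$$-\langle b,\Delta\rangle=-\operatorname{tr}(S\Delta)+\langle I-2E,\,F-E\rangle,$$

$$f_\tau(X^*)=\log\det W-\log\det(I+F)+\operatorname{tr}(SX^*)+h_\tau(X^*).$$

Combining these with the definition of $q$ gives the identity

$$\Sigma=q-f_\tau(X^*)+B+\|E\|_F^2-2\langle E,F\rangle .$$

Lemma 7(a) with $H=4E$ yields $2\langle E,F\rangle\le B/2+8\|E\|_F^2$. Also $f_\tau(X^*)\le f^*+G/16$. Hence

$$\Sigma\ \ge\ \tfrac5{16}G+\tfrac12B-7\|E\|_F^2 . \tag{7}$$

*Upper bound.* Apply Lemma 3(b) to every entry, and write $\Delta_{ij}=\sqrt{d_id_j}\,(P_{ij}+Q_{ij})$. This gives

$$\Sigma\le\sum_{i,j}\gamma_{ij}+\eta\|\Delta\|_1+A\sum_{i,j}|\mu_{ij}|\sqrt{d_id_j}\,|Q_{ij}|+A\sum_{i,j}|\mu_{ij}|\sqrt{d_id_j}\,|P_{ij}| .$$

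We bound the four terms in turn.

- The first is at most $\mathcal G$, since $d_i\ge1$ and the gains are nonnegative.
- The second is at most $17\eta R\le G/16$, by P3.
- For the third, use $xy\le8x^2+y^2/32$, then $A\mu_{ij}^2\le2\gamma_{ij}$, then Lemma 7(b). It is at most
$$8A^2\sum_{i,j}d_id_j\mu_{ij}^2+\tfrac1{32}\|Q\|_F^2\ \le\ 16A\,\mathcal G+\tfrac14B+\tfrac18\|E\|_F^2 .$$
- Since $P\succeq0$, we have $\sqrt{d_id_j}\,|P_{ij}|\le\frac12(d_jP_{ii}+d_iP_{jj})$. As $\mu_{ij}=\mu_{ji}$, the fourth term is at most $A\mathcal M$.

Comparing with (7), we get

$$A(17\,\mathcal G+\mathcal M)\ \ge\ \tfrac14G+\tfrac14B-\tfrac{57}8\|E\|_F^2\ \ge\ \tfrac18G+\tfrac14B .$$

Lemma 6(b) completes the proof. ∎

### 4.2 Global Convergence Rate

It is convenient to analyze an *idealized* run, in which any erring call to Test is replaced by a call that returns a correct vector. The idealized and actual runs agree until the first error.

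**Proposition 3.** Consider a valid phase of the idealized run that starts with $f_\tau(X)>f^*+G/2$. Conditionally on the past, the phase lowers $f_\tau$ by at least $G/192$, except with probability at most $4R\exp(-cT/R^2)$. Here $c>0$ is an absolute constant.

*Proof.* Define the potential

$$\Phi=\Psi+18\,(3G-\Gamma).$$

By P3, $18G\le\Phi\le\Psi+54G$.

At the start of the phase, $\Psi\le\operatorname{tr}Y\le R$. If $G\le1/6$, then Lemma 1(b) gives $X^*\preceq2X\preceq D$, so $\Psi=0$. In both cases $\Psi\le6RG$. The initial potential is therefore at most $60RG$.

Suppose that the state is active and the pair $(i,j)$ is drawn. Apply Lemma 6(c) with $s=|\mu_{ij}|/d_i$, and note that $s^2\le\mu_{ij}^2\le\gamma_{ij}$. The increase of $d_i$ lowers $\Psi$ by at least $|\mu_{ij}|P_{ii}/d_i-\gamma_{ij}$. By Lemma 6(a), the other weight changes in this step do not raise $\Psi$. Meanwhile $\Gamma$ grows by $\gamma_{ij}$.

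Averaging over the pair and using Proposition 2, the expected decrease of $\Phi$ is at least

$$\frac{\mathcal M+17\,\mathcal G}{Z^2}\ \ge\ \frac{G/8+\Psi/4}{AZ^2}\ \ge\ \frac{\Phi}{432AZ^2}\ \ge\ \frac{c\,\Phi}{R^2},$$

where the last inequality uses $Z\le5000R$.

Let $\Omega_t$ be the event that the first $t$ steps all start in active states, and let $\Phi_t$ be the potential after $t$ steps. By induction,

$$18G\,\Pr(\Omega_T)\ \le\ \mathbb E\big[\Phi_T\mathbf 1_{\Omega_T}\big]\ \le\ 60RG\,(1-c/R^2)^T .$$

So $\Omega_T$ has at most the stated probability.

Outside $\Omega_T$, some step starts in a state that is not active. There are two cases.

- If $\|E\|_F^2\ge G/64$, the phase ends there. Lemma 2 gives $f_\tau(X)\le q-G/192\le q_0-G/192$.
- Otherwise $q\le f^*+3G/8\le q_0-G/8$. By P2, the final iterate satisfies $f_\tau(X)\le q\le q_0-G/16$. ∎

**Theorem 1.** Let $R\ge\|X^*\|_1$ and $\epsilon,\delta\in(0,1/2)$. Put

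$$K=\lceil\log_2(R/\epsilon)\rceil,\qquad L=\log(RK/\delta).$$

Run Algorithm 2 with $T=\lceil C_0R^2L\rceil$ and $m=\lceil C_0L\rceil$, where $C_0$ is a sufficiently large absolute constant. With probability at least $1-\delta$, it returns $X\succ0$ with $f(X)-f^*\le\epsilon$, and it uses

- $O\big((R/p)^2KL\big)$ sweeps and $O(K)$ matrix inversions;
- $O(pR^2KL)$ arithmetic operations in total, and $O(p^2)$ memory.

*Proof.* Consider the idealized run. By Lemma 1(a), the first stage starts with $f_\tau(I)-f^*\le R/2+p/16\le R=G$.

Suppose that a stage starts with $f_\tau(X)\le f^*+G$. By P2 and Lemma 2, a valid phase never increases $f_\tau$, so all phases of the stage are valid. Unless an exceptional event of Proposition 3 occurs, each phase that starts above $f^*+G/2$ gains $G/192$. After 96 phases, $f_\tau(X)\le f^*+G/2$. Halving $\tau$ only lowers $f_\tau$, so the next stage starts as required.

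After $K$ stages, $f(X)-f^*\le R/2^K\le\epsilon$. For large $C_0$, the $96K$ exceptional events have total probability at most $\delta/2$.

By P3, the valid phases make $O(K+R)$ calls to Test, because the values of $G$ sum to at most $2R$. Properties P1 and P3 supply the hypotheses of Lemma 5. For large $C_0$, the probability that any of these calls errs is at most $\delta/2$. Hence, with probability at least $1-\delta$, the actual run coincides with a successful idealized run.

The steps number at most $96KT$ and cost $O(p)$ each. Initializing the phases costs $O(Kp^3)$. The midpoints and the calls to Repair cost $O((K+R)p^2L)$. Since $p\le R$, the total is $O(pR^2KL)$. ∎

Lemma 1(c) allows us to take $R=2p/\lambda$.

**Corollary 1.** For every correlation matrix $S$ and all off-diagonal penalties $\lambda_{ij}\ge\lambda\in(0,1]$, problem (1) is solved to accuracy $\epsilon$, with probability at least $1-\delta$, in

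$$O\!\left(\frac{p^3}{\lambda^2}\,\log\frac{p}{\lambda\epsilon}\,\log\frac{p\log(2/\epsilon)}{\lambda\delta}\right)$$

arithmetic operations.

By Lemma 1(b), for $\epsilon\le1/6$ the output also approximates $X^*$ to relative error $2\sqrt\epsilon$ in every direction.

Knowledge of $R$ is needed only to decide when to stop. One can try $R=p,2p,4p,\dots$, abandon each run when it exceeds its operation budget, and keep the best positive definite output. With probability at least $1-\delta$, an $\epsilon$-accurate point is in hand once $R\ge\|X^*\|_1$. This gives the bounds in terms of $\rho$ stated in the introduction.

## 5 Examples and Consequences

### 5.1 Comparison with Other Methods

Let $S_{1j}=1/2$ and $S_{jk}=1/4$ for distinct $j,k\ge2$. This is the correlation matrix of a model with one observed factor. Take all off-diagonal penalties equal to $1/4$.

Let $W^*$ have unit diagonal, $W^*_{1j}=1/4$ and $W^*_{jk}=1/16$. Its inverse is supported on a star:

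$$X^*_{11}=1+\frac{p-1}{15},\qquad X^*_{1j}=-\frac4{15},\qquad X^*_{jj}=\frac{16}{15}.$$

Since $S_{1j}-W^*_{1j}=1/4$ and $|S_{jk}-W^*_{jk}|=3/16<1/4$, this matrix satisfies the optimality conditions of (1).

Here $\rho\le2$, while the condition number of $X^*$ is at least $(p/15)(p/16)$. The conditioning-based bounds of Section 2 are therefore at least of order $p^7$ for proximal gradient descent, and $p^5$ with acceleration. Theorem 1 gives $p^3$ up to logarithms.

The example also shows why the sampling must be nonuniform. Exact minimization of $f$ over $X_{11}$ changes that entry by $1-1/(X^{-1})_{11}<1$. By Lemma 1(b), error $1/6$ requires $X_{11}\ge p/30$. Starting from the identity, exact cyclic coordinate descent on $f$ therefore needs $\Omega(p)$ passes over the variables.

### 5.2 The Exponent of $p$

**Proposition 4.** The product of two $n\times n$ matrices with entries in $\{0,1\}$ can be computed by solving one instance of (1) and performing $O(n^2)$ further operations. The instance has $p=3n$, all off-diagonal penalties equal to $1/2$, and $\epsilon=\Theta(p^{-12})$.

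*Proof.* Place the two matrices in blocks $(1,2)$ and $(2,3)$ of a symmetric $3\times3$ block matrix $N$, whose remaining blocks on and above the diagonal are zero. Their product is block $(1,3)$ of $N^2$. Put

$$J=\mathbf 1\mathbf 1^T-I,\qquad M=N+J,\qquad t=\frac1{100p^3},\qquad S=I+tM+\tfrac12J .$$

Since $\|M\|_2\le2p$, the matrix $S$ is positive definite, and it has unit diagonal. The matrix $X^*=(I+tM)^{-1}$ satisfies

$$\|X^*-(I-tM+t^2M^2)\|_2\le t^2/10 .$$

All its off-diagonal entries are therefore negative. As $S-X^{*-1}=J/2$, it is the solution of (1).

If $f(X)-f^*\le t^4/100$, then Lemma 1(b) gives $\|X-X^*\|_2\le t^2/4$. Rounding the entries of $(X-I+tM)/t^2$ to integers recovers $M^2$. From it, $N^2=M^2-NJ-JN-J^2$ is obtained in $O(p^2)$ operations. ∎

So the exponent 3 in Corollary 1 can be lowered only by an algorithm that multiplies such matrices in subcubic time.

### 5.3 Other Estimators

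*Covariance selection.* Take $\lambda_{ij}=0$ on the edges of a given graph and $\lambda_{ij}=\infty$ on its non-edges. Then (1) is maximum likelihood estimation in a Gaussian graphical model, or equivalently maximum-determinant matrix completion. Theorem 1 applies whenever the estimate exists, and the graph need not be chordal.

If the graph of $X^*$ has maximum degree $k$, then $|X^*_{ij}|\le(X^*_{ii}+X^*_{jj})/2$ gives $\rho\le(k+1)\operatorname{tr}(X^*)/p$. The number of sweeps is thus controlled by the degree and the *average* reciprocal conditional variance.

*Total positivity.* Let $h$ be the indicator function of the constraints $X_{ij}\le0$ for $i\ne j$ (Slawski and Hein, 2015), and suppose that $s=\max(0,\max_{i\ne j}S_{ij})<1$. The proof of Theorem 1 carries over. The function $h$ is still convex, separable and positively homogeneous, with $h(I)=0$, and each $\phi_{ij}$ is $8$-Lipschitz on its domain.

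For feasible $X$, the inequality $\mathbf 1^TX\mathbf 1\ge0$ gives $\sum_{i\ne j}|X_{ij}|\le\operatorname{tr}X$. Hence $\operatorname{tr}(SX)\ge(1-s)\operatorname{tr}X$. So a minimizer exists, and (2) gives $\|X^*\|_1\le2p/(1-s)$. This estimator can therefore be computed in $\widetilde O\big(p^3(1-s)^{-2}\log(1/\epsilon)\big)$ operations.

### 5.4 Limitations

The constants in our analysis are large and have not been optimized, and we report no experiments. The rate is linear, whereas QUIC with exact inner solves is locally quadratic. Our bound, however, counts all the work from the first iterate. It is stated in exact arithmetic, and we do not know whether its quadratic dependence on $\rho$ can be improved.

## References

O. Banerjee, L. El Ghaoui and A. d'Aspremont (2008). Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *Journal of Machine Learning Research* 9.

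K. L. Clarkson (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42.

D. Csiba, Z. Qu and P. Richtárik (2015). Stochastic dual coordinate ascent with adaptive probabilities. *ICML*.

R. Fletcher (1970). A new approach to variable metric algorithms. *The Computer Journal* 13.

J. Friedman, T. Hastie and R. Tibshirani (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics* 9.

T. Glasmachers and Ü. Dogan (2013). Accelerated coordinate descent with adaptive coordinate frequencies. *ACML*.

R. M. Gower and P. Richtárik (2017). Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms. *SIAM Journal on Matrix Analysis and Applications* 38.

C.-J. Hsieh, M. A. Sustik, I. S. Dhillon and P. Ravikumar (2013). Sparse inverse covariance matrix estimation using quadratic approximation. arXiv:1306.3212.

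H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan and Z. Song (2020). A faster interior point method for semidefinite programming. *FOCS*; arXiv:2009.10217.

Z. Lu (2009). Smooth optimization approach for sparse covariance selection. *SIAM Journal on Optimization* 19.

R. Mazumder and T. Hastie (2012). Exact covariance thresholding into connected components for large-scale graphical lasso. *Journal of Machine Learning Research* 13; arXiv:1108.3829.

Yu. Nesterov (2012). Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization* 22.

B. Rolfe, B. Rajaratnam, D. Guillot, I. Wong and A. Maleki (2012). Iterative thresholding algorithm for sparse inverse covariance estimation. *NIPS*.

K. Scheinberg and X. Tang (2016). Practical inexact proximal quasi-Newton method with global complexity analysis. *Mathematical Programming* 160.

M. Slawski and M. Hein (2015). Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields. *Linear Algebra and its Applications* 473.

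Q. Tran-Dinh, A. Kyrillidis and V. Cevher (2015). Composite self-concordant minimization. *Journal of Machine Learning Research* 16.

L. Vandenberghe, S. Boyd and S.-P. Wu (1998). Determinant maximization with linear matrix inequality constraints. *SIAM Journal on Matrix Analysis and Applications* 19.

L. Xiao and T. Zhang (2013). A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM Journal on Optimization* 23.

M. Yuan and Y. Lin (2007). Model selection and estimation in the Gaussian graphical model. *Biometrika* 94.

R. Y. Zhang, S. Fattahi and S. Sojoudi (2018). Large-scale sparse inverse covariance estimation via thresholding and max-det matrix completion. *ICML*; arXiv:1802.04911.
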